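# Top-K Influence Maximization in Undirected Networks: A Submodular Surrogate with a Cubic Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-$K$ influence maximization asks for $b$ seeds that maximize the sum of the $K$ largest weighted infection probabilities. The objective is not submodular. In directed independent cascade networks, it is hard to approximate within an almost polynomial factor under the Exponential Time Hypothesis, even when the optimum is at least $K/2$. We show that undirected networks behave very differently. Scale the largest node weight to 1, let seeds count as infected, and write the optimum as $\varepsilon K$. We give a randomized polynomial-time greedy algorithm that, on every undirected independent cascade network, attains

$$\Omega\!\left(\frac{\varepsilon^3K}{\log(2/\varepsilon)\,\log(2b/\varepsilon)}\right).$$

For constant $\varepsilon$, this is an $O(\log 2b)$-approximation. If seeds do not count, as in the original formulation, the guarantee drops by $b$. The algorithm maximizes a submodular surrogate built from pairwise infection probabilities. Its analysis rests on an inequality between cluster sizes and pairwise connection probabilities that holds for percolation on every finite undirected graph. The exponent 3 is optimal for this surrogate. Under the Small-Set Expansion Hypothesis, no efficient algorithm has a better than cubic guarantee that depends on $\varepsilon$ alone.

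**KEYWORDS:** influence maximization, capacity constraints, submodular surrogates, percolation, hardness of approximation

## 1 INTRODUCTION

Classical influence maximization chooses seeds to maximize the expected number of infected nodes. Under the independent cascade (IC) model this objective is monotone and submodular, so the greedy algorithm is a constant-factor approximation [15, 18]. Chakraborty, Ranu, Mantri and De [8] observed that many campaigns can serve only $K$ people. They proposed to maximize the sum of the $K$ largest weighted infection probabilities instead, and showed that this objective is neither monotone nor submodular.

To our knowledge, theirs is the only published guarantee for the problem. It has the form $(1-e^{-\gamma})\mathrm{OPT}-e^{-\gamma}\rho|S^*|$, where $S^*$ is an optimal seed set and $\rho$ exceeds every node weight. Their lower bound on $\gamma$ is proportional to the smallest infection probability in the network, so a single remote node can make the guarantee empty. There is also a real obstacle. Choosing seeds and targets together encodes Densest $k$-Subgraph, for which the standard algorithm loses a factor of about $n^{1/4}$ [6] and almost polynomial hardness is known [17].

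We ask whether this obstacle remains for campaigns that can succeed, meaning that the $K$ targets can be infected with substantial probability. The answer depends on whether influence is mutual. Undirected networks are known to allow a slightly better constant for classical influence maximization [16], although that problem remains APX-hard [21]. For the top-$K$ objective we find a much larger difference: logarithmic against almost polynomial.

### 1.1 Our contributions

**A guarantee on every undirected IC network.** We credit each node only with the single seed most likely to infect it. The resulting surrogate is monotone and submodular. Pairwise objectives of this kind have been studied before [9]. Our main result is that this one controls the true top-$K$ optimum: if the optimum is $\varepsilon K$, the surrogate's optimum is at least $\varepsilon^3K$ up to two logarithmic factors (Theorem 4). Greedy selection then gives the guarantee in the abstract (Theorem 6). We assume nothing about degrees, edge probabilities or topology.

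**A percolation inequality for arbitrary graphs.** Suppose a typical node of a set $U$ shares its cluster with $L$ nodes of $U$ with probability $f$. Theorem 5 says that some *fixed* node is then connected to $L$ *fixed* nodes with average probability at least $f^2$, up to logarithms.

The closest results that we know come from the uniqueness argument of Aizenman, Kesten and Newman [2]. Hutchcroft's two-ghost inequality [13] relates cluster sizes to connection probabilities across an edge of a unimodular transitive graph, and he applied it to long-range models in [14]. On lattices, Cerf [7] treats distant pairs at a polynomial cost in their distance. We need an arbitrary node set in a graph with no symmetry and no lower bound on edge probabilities, and we use a different argument. It borrows the ghost field [1], moment bounds in the style of [3] (see also [11, 14]), and the continuous revelation of random bits, as in pathwise analysis on the hypercube [10].

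**Limits.** The guarantee fails in directed networks under the Exponential Time Hypothesis (Proposition 1). The exponent 3 is optimal for the surrogate (Proposition 7). Under the Small-Set Expansion Hypothesis, it is also optimal among efficient guarantees that depend on $\varepsilon$ alone, and the additive loss for excluding seeds cannot be dropped (Theorem 8).

## 2 PRELIMINARIES

### 2.1 Information diffusion

A network is a graph $G=(V,E)$ on $n$ nodes with a probability $p_{uv}$ on each edge. In the IC model, a newly infected node $u$ has one independent chance $p_{uv}$ to infect each susceptible neighbor $v$. We write $p(u;S)$ for the probability that $u$ is eventually infected from the seed set $S$.

The network is *undirected* if $p_{uv}=p_{vu}$ for all pairs. A cascade tries each undirected edge at most once, so it can be generated by bond percolation [15, 16]. Each edge is *open* independently with its probability, and the *cluster* $C_u$ is the set of nodes joined to $u$ by open paths. The infected set is the union of the clusters of the seeds. We write

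$$\tau(u,v)=\mathbb P(v\in C_u)=p(u;\{v\}).$$

The matrix $\tau$ is symmetric with unit diagonal.

### 2.2 Influence maximization

A set function is *submodular* if the gain from adding an element never increases as the set grows. For a monotone submodular function that vanishes on $\emptyset$, $b$ greedy steps attain a $1-1/e$ fraction of the best value of any $b$ elements [18].

### 2.3 Our goal

We seek a submodular function that lies below the top-$K$ objective and has a comparable maximum. Throughout, logarithms are natural, $c,c_1,c_2,\dots$ are positive absolute constants, and

$$\Lambda(\varepsilon,b)=\log(2/\varepsilon)\,\log(2b/\varepsilon).$$

## 3 MAXIMIZING INFLUENCE FOR TOP-K NODES

In this section we state the problem, introduce the surrogate, and present the algorithm. All proofs are in the Appendix.

### 3.1 Problem formulation

Each node has a weight $q_u\ge0$, scaled so that $\max_u q_u=1$. We are given a budget $b$ and a capacity $K$, both integers in $[1,n]$. Define

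$$F_K(S)=\max_{I\subseteq V\setminus S,\ |I|\le K}\ \sum_{u\in I}q_u\,p(u;S),\qquad \bar F_K(S)=\max_{I\subseteq V,\ |I|\le K}\ \sum_{u\in I}q_u\,p(u;S).$$

The first is the objective of [8]. The second also lets seeds count. Their maxima over $|S|\le b$ are $\mathrm{OPT}$ and $\overline{\mathrm{OPT}}$. For every such $S$,

$$F_K(S)\le\bar F_K(S)\le F_K(S)+b. \tag{1}$$

We put $\varepsilon=\overline{\mathrm{OPT}}/K\in(0,1]$.

**Hardness of the objective.** In directed networks, neither a large optimum nor a small budget helps. The following is a direct consequence of Manurangsi's theorem [17].

**Proposition 1.** *Assume the Exponential Time Hypothesis. There is a constant $c_1$ such that no polynomial-time algorithm distinguishes directed IC instances with $\mathrm{OPT}\ge K/2$ from those with $\overline{\mathrm{OPT}}\le K\,n^{-1/(\log\log n)^{c_1}}$, even when $b\le 2K/\sqrt n$.*

### 3.2 Characterization of the optimum

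From now on the network is undirected.

**Definition 2.** *The surrogate $\Phi(S)$ is the sum of the $K$ largest values of $q_u\max_{v\in S}\tau(u,v)$ over $u\in V$, with $\Phi(\emptyset)=0$. We write $\Phi^*=\max_{|S|\le b}\Phi(S)$.*

**Proposition 3.** *The function $\Phi$ is monotone and submodular, and $\Phi(S)\le\bar F_K(S)$ for all $S$. Monotonicity and submodularity persist if $\tau$ is replaced by any nonnegative matrix.*

For a particular $S$, the ratio $\bar F_K(S)/\Phi(S)$ can be of order $b$, because a node may collect a small chance of infection from every seed. Our main theorem shows that some other seed set then has a large surrogate value.

**Theorem 4.** *In every undirected IC network,*

$$c\,\frac{\varepsilon^3K}{\Lambda(\varepsilon,b)}\ \le\ \Phi^*\ \le\ \varepsilon K.$$

**Large clusters force likely pairs.** If $b$ seeds infect $\varepsilon K$ targets, most infected targets lie in clusters containing $\Omega(\varepsilon K/b)$ targets. These clusters are random, and their membership could change from one cascade to the next. The next theorem limits how much it can change. Write $x_+=\max(x,0)$.

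**Theorem 5.** *Consider independent bond percolation on a finite undirected graph. Let $U$ be a nonempty set of nodes, and let $\alpha\ge0$ and $\eta>0$ satisfy*

$$\sum_{u\in U}\big(\tau(v,u)-\eta\big)_+\le\alpha\qquad\text{for all }v\in U. \tag{2}$$

*Let $L>0$, and suppose that $f=\frac1{|U|}\sum_{a\in U}\mathbb P(|C_a\cap U|\ge L)$ is positive. Then*

$$\frac{\alpha}{L}+\eta\ \ge\ \frac{c_2\,f^2}{\log(2/f)\,\log\big(2|U|/(fL)\big)}.$$

For integer $L$, let $\eta$ be the largest average of $\tau(v,\cdot)$ over $L$ nodes of $U$, maximized over $v\in U$. Then (2) holds with $\alpha=\eta L$. This gives the form stated in the introduction.

The proof explores the cluster of one node $a$. Another node $u$ has some chance $Y_u$ of lying in a large cluster different from that of $a$. If $u$ ends up in $C_a$, this chance must fall to zero. It falls only at steps that may attach a large cluster containing $u$. Such steps also raise the chance $Z$ that $C_a$ is large. Since $Z$ is a bounded martingale, its total fluctuation is limited, so the same steps must serve many nodes $u$ at once. Finally, nodes that are often found together in one cluster have large pairwise connection probabilities.

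**The algorithm.** Algorithm 1 estimates $\tau$ by simulation and runs greedy selection on the surrogate. It does not need to know $\varepsilon$.

> **Algorithm 1: PairwiseGreedy**
>
> **Require:** an undirected IC network, weights $q$, budget $b$, capacity $K$, failure probability $\delta$.
>
> 1. Draw $R=\lceil50K^2\log(2n^2/\delta)\rceil$ independent percolation samples.
> 2. Let $\hat\tau(u,v)$ be the fraction of samples in which $u$ and $v$ share a cluster. Define $\hat\Phi$ from $\hat\tau$ as in Definition 2.
> 3. Start with $S=\emptyset$. Repeat $b$ times: add a node $v$ that maximizes $\hat\Phi(S\cup\{v\})$.
> 4. **Return** $S$.

**Theorem 6.** *On every undirected IC network, Algorithm 1 uses $O(n^2(R+b))$ operations. With probability at least $1-\delta$, its output satisfies*

$$\bar F_K(S)\ge c_3\,\frac{\varepsilon^3K}{\Lambda(\varepsilon,b)}\qquad\text{and}\qquad F_K(S)\ge c_3\,\frac{\varepsilon^3K}{\Lambda(\varepsilon,b)}-b.$$

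The approximation ratio for $\bar F_K$ is therefore $O(\Lambda(\varepsilon,b)/\varepsilon^2)$, independently of $n$. The same ratio holds for $F_K$ once $K/b\ge2\Lambda(\varepsilon,b)/(c_3\varepsilon^3)$. For constant $\varepsilon$ it is $O(\log 2b)$, whereas the elementary bound for the best single seed is a factor $b$.

## 4 LIMITS OF THE GUARANTEE

In this section we show that the cubic loss is not an artifact of the analysis. The examples are slightly subcritical networks with a few hubs.

**Proposition 7.** *For every $\beta$ with $1/\beta\in\{2,3,\dots\}$, there is an undirected instance on at most $32\beta^{-6}$ nodes with $\mathrm{OPT}\ge\beta K/4$ and $\Phi^*\le2\beta^3K$.*

Hence the exponent in Theorem 4 cannot be lowered, even at the price of a factor polylogarithmic in $n$.

**Other algorithms.** The Small-Set Expansion Hypothesis (SSEH) [19] asserts that for every $\zeta>0$ there is a $\mu>0$ for which the following problem is NP-hard. The input is the random-walk matrix $M$ of a regular undirected graph on $N$ vertices, and $r=\mu N$. One must distinguish two cases:

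- Some set $J$ of size $r$ has $\mathbf 1_J^\top M\mathbf 1_J\ge(1-\zeta)r$.
- Every set $J$ of size $r$ has $\mathbf 1_J^\top M\mathbf 1_J\le\zeta r$.

**Theorem 8.** *Assume SSEH. Fix $\beta$ with $1/\beta\in\{2,3,\dots\}$, and fix $\xi>0$.*

*(i) On undirected instances with $b=\beta^3K$, it is NP-hard to distinguish $\mathrm{OPT}\ge\beta K/4$ from $\mathrm{OPT}\le\xi K$.*

*(ii) It is NP-hard to distinguish undirected instances with $\mathrm{OPT}\ge\beta K/4$ from those with $\overline{\mathrm{OPT}}\le(\beta^3+\xi)K$, even when $K/b$ exceeds any prescribed constant.*

Assume also that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. By (i), no efficient algorithm guarantees $F_K(S)\ge\psi(\varepsilon)K$ for a positive nondecreasing $\psi$, so some loss for excluding seeds is necessary. By (ii), any such guarantee for $\bar F_K$ has $\psi(\varepsilon)=O(\varepsilon^3)$. Since $\beta$ is fixed, Theorem 8 does not rule out a smaller exponent combined with a loss that grows with $b$ or $n$.

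## 5 CONCLUSION

In undirected IC networks, a submodular function of pairwise infection probabilities determines the normalized top-$K$ optimum up to a cube and two logarithmic factors. Greedy selection on this function has a guarantee that directed networks do not admit under the Exponential Time Hypothesis. Our algorithmic results do not cover asymmetric edge probabilities or the linear threshold model. We do not know whether the factor $\log(2b/\varepsilon)$ is necessary. It enters only through the count of bad nodes in Step 4 of the proof of Theorem 5. Removing it would give a constant-factor approximation of $\bar F_K$ for every constant $\varepsilon$.

## A PROOF OF TECHNICAL RESULTS

We use four standard inequalities. The first three hold for independent bond percolation with arbitrary edge probabilities on a finite graph.

- **Harris [12].** Two decreasing functions of the configuration are nonnegatively correlated.
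- **BK [5].** The probability that given pairs of nodes are joined by mutually edge-disjoint open paths is at most the product of their connection probabilities.
- **BHK [4].** Conditionally on $a\notin C_u$, any two increasing functions of $C_u$ are nonnegatively correlated.
- **Martingale tail bound [20].** For a continuous martingale $Y$ with quadratic variation $\langle Y\rangle$, and $x,\theta>0$,
$$\mathbb P\big(\exists t:\ Y(t)\le Y(0)-x,\ \langle Y\rangle_t\le\theta\big)\le e^{-x^2/(2\theta)}.$$

### A.1 Proof of Proposition 1

Manurangsi [17] proves the following under the Exponential Time Hypothesis, for some constant $c'$. No polynomial-time algorithm distinguishes $N$-vertex graphs that contain a $k$-clique from those in which every $k$-vertex subgraph has edge density at most $\gamma=N^{-1/(\log\log N)^{c'}}$. We may assume $k\ge2$.

For each vertex of such a graph, create one source of weight 0 and $N$ targets of weight 1. Whenever $u$ and $v$ are adjacent, add an arc of probability $1/k$ from the source of $v$ to every target of $u$. Set $b=k$ and $K=kN$. Then $n=N+N^2$ and $b=K/N\le2K/\sqrt n$.

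If there is a $k$-clique, seed its sources. Each of its $K$ targets is infected with probability $1-(1-1/k)^{k-1}\ge1/2$.

In the other case, averaging shows that every subgraph on at least $k$ vertices has density at most $\gamma$. Hence at most $4\gamma k^2$ ordered adjacent pairs run between any two sets of at most $k$ vertices. A union bound gives $F_K(S)\le(N/k)\cdot4\gamma k^2=4\gamma K$. By (1), $\overline{\mathrm{OPT}}\le(4\gamma+1/N)K$. Take $c_1=c'+1$. ∎

### A.2 Proof of Proposition 3

We have

$$\Phi(S)=\int_0^\infty\min\Big\{K,\ \Big|\bigcup_{v\in S}\{u:q_u\tau(u,v)>t\}\Big|\Big\}\,dt.$$

Each integrand is a truncated coverage function, so it is monotone and submodular. This uses only nonnegativity of $\tau$. Finally, $p(u;S)\ge\tau(u,v)$ for every $v\in S$, which gives $\Phi\le\bar F_K$. ∎

### A.3 Proof of Theorem 5

We begin with a moment bound. For $w\in\mathbb R_{\ge0}^V$, write $w(C)=\sum_{u\in C}w_u$.

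**Lemma 9.** *For percolation on any induced subgraph of $G$, any node $x$ of that subgraph, and any integer $k\ge1$,*

$$\mathbb E\big[w(C_x)^{2k+1}\big]\le(k+2)^k\,(w^\top\tau w)^k\ \mathbb E[w(C_x)],$$

*where $\tau$ is computed in $G$.*

*Proof.* Suppose $x,u_0,\dots,u_{2k}$ lie in one cluster, with repetitions allowed. Choose a pairing of these $2k+2$ entries, and open paths joining the pairs, with minimum total length. The paths are edge-disjoint. Indeed, if two shared an edge, deleting it from both would leave four pieces that rejoin into a shorter pairing.

Apply BK to each pairing, multiply by $w_{u_0}\cdots w_{u_{2k}}$, and sum over the nodes. The pair containing $x$ contributes $\mathbb E[w(C_x)]$. Each other pair contributes at most $w^\top\tau w$, since deleting nodes only lowers connection probabilities. The number of pairings is $3\cdot5\cdots(2k+1)$, which is at most $(k+2)^k$ by the AM–GM inequality. ∎

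We now prove the theorem. Since $f>0$, we have $L\le|U|$, so both logarithms in the statement are at least $\log2$. Put $\beta=f/10$. If $\eta\ge\beta/4$ or $\alpha/L\ge\beta/32$, then $\alpha/L+\eta\ge f/320$ and we are done. We therefore assume

$$\eta<\beta/4\qquad\text{and}\qquad\alpha<\beta L/32. \tag{3}$$

**Step 1: choosing a root.** For $h\ge0$, let $\varphi_h(C)=1-e^{-h|C\cap U|}$. For $u\in U$, the expectation $\mathbb E\varphi_h(C_u)$ increases continuously from 0 to 1 with $h$. Let $h_u$ be the value at which it equals $\beta$, and put $U_a=\{u\in U:h_u\le h_a\}$.

Consider a cluster with $j$ nodes of $U$, and sort them by $h_u$. At least $j/2$ of these nodes $a$ satisfy $|C_a\cap U_a|\ge j/2$. Summing over clusters with $j\ge L$ and taking expectations, we find an $a\in U$ with

$$\mathbb P\big(|C_a\cap U_a|\ge L/2\big)\ge f/2=5\beta. \tag{4}$$

Fix this $a$ and write $\varphi=\varphi_{h_a}$. Then $\mathbb E\varphi(C_a)=\beta$, and $\mathbb E\varphi(C_u)\ge\beta$ for all $u\in U_a$. By (2) and (3), the number of $u\in U$ with $\tau(a,u)>\beta/2$ is at most $4\alpha/\beta<L/8$.

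**Step 2: a continuous exploration.** Give each edge an independent standard Brownian motion that starts at the edge's probability and is absorbed at 0 or 1. Declare the edge open if its motion is absorbed at 1. This produces the correct percolation law.

Start with $\Gamma=\{a\}$. While some unrevealed edge $e$ joins $\Gamma$ to a node $x\notin\Gamma$, take the first such edge in a fixed order and watch its Brownian motion until absorption. If $e$ is open, add $x$ to $\Gamma$. The process ends at an almost surely finite time $T$, with $\Gamma=C_a$. Let $\mathbb E_t$ denote expectation given the observations up to time $t$, and define the bounded martingales

$$Z(t)=\mathbb E_t[\varphi(C_a)],\qquad Y_u(t)=\mathbb E_t\big[\varphi(C_u)\,\mathbf 1\{u\notin C_a\}\big].$$

Consider the period during which $e$ is watched, and let $B_t$ be its Brownian motion. Let $\mathbb P^0$ be the product measure in which earlier edges have their revealed states, $e$ is closed, and all other edges have their original probabilities. The conditional law at time $t$ differs from $\mathbb P^0$ only in that $e$ is open with probability $B_t$.

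Opening $e$ merges $C_x$ into $C_a$ and changes no other cluster. Also, $1-\varphi$ is multiplicative on disjoint unions. Consequently,

$$Z(t)=\mathbb E^0[\varphi(C_a)]+zB_t,\qquad Y_u(t)=Y_u^0-y_uB_t,$$

where

$$\begin{aligned}
z&=\mathbb E^0\big[(1-\varphi(C_a))\,\varphi(C_x)\,\mathbf 1\{x\notin C_a\}\big],\\
y_u&=\mathbb E^0\big[\varphi(C_x)\,\mathbf 1\{u\in C_x,\ x\notin C_a\}\big],\\
Y_u^0&=\mathbb E^0\big[\varphi(C_u)\,\mathbf 1\{u\notin C_a\}\big].
\end{aligned}$$

Thus the martingales are continuous, with $d\langle Z\rangle_t=z^2\,dt$ and $d\langle Y_u\rangle_t=y_u^2\,dt$. We also put

$$g=\mathbb E^0\big[\varphi(C_x)\,\mathbf 1\{x\notin C_a\}\big].$$

**Step 3: two bounds at every step.** Every revealed edge, and $e$ itself, touches $\Gamma\subseteq C_a$. So under $\mathbb P^0$, conditionally on $C_a=C$, the edges of $G-C$ form percolation with their original probabilities.

Let $\chi(C)$ be the expectation of $\varphi(C_x)$ in $G-C$, with $\chi(C)=0$ if $x\in C$. Both $\chi(C_a)$ and $1-\varphi(C_a)$ are decreasing functions of the configuration, and $\mathbb E^0\chi(C_a)=g$. Harris's inequality gives the first bound:

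$$z\ \ge\ \big(1-\mathbb E^0\varphi(C_a)\big)\,g\ \ge\ (1-Z(t))\,g. \tag{5}$$

For the second, put $k=\lceil\log(4/\beta)\rceil$, $\lambda=(k+2)\exp(1)$, and $U^\circ=\{u\in U:Y_u^0\ge\beta/4\}$. We claim that

$$\sum_{u\in D}y_u^2\ \le\ 2\lambda\,(\alpha+\eta|D|)\,g^2\qquad\text{for every }D\subseteq U^\circ. \tag{6}$$

Since $0\le y_u\le g$, we may assume $g>0$. Let $\nu$ be the probability measure with density $\varphi(C_x)\mathbf 1\{x\notin C_a\}/g$ with respect to $\mathbb P^0$. Put $\rho_u=y_u/g=\nu(u\in C_x)$.

For $u\in U^\circ$, apply BHK to the increasing functions $\varphi(C_u)$ and $\mathbf 1\{x\in C_u\}$, conditionally on $u\notin C_a$. This gives

$$y_u\ \ge\ \mathbb P^0(u\in C_x,\ x\notin C_a)\ \mathbb E^0[\varphi(C_u)\mid u\notin C_a]\ \ge\ \tfrac\beta4\,\mathbb P^0(u\in C_x,\ x\notin C_a). \tag{7}$$

Set $w_u=\rho_u$ if $u\in U^\circ$ and $\rho_u^2\ge2\lambda\eta$, and set $w_u=0$ otherwise. Let $s=\sum_uw_u^2=\mathbb E_\nu[w(C_x)]$. We apply Jensen's inequality with $\varphi\le1$, then Lemma 9 conditionally on $C_a$, and then (7):

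$$\begin{aligned}
s^{2k+1}&\le g^{-1}\,\mathbb E^0\big[w(C_x)^{2k+1}\mathbf 1\{x\notin C_a\}\big]\\
&\le(k+2)^k(w^\top\tau w)^k\,g^{-1}\sum_uw_u\,\mathbb P^0(u\in C_x,\ x\notin C_a)\\
&\le(k+2)^k(w^\top\tau w)^k\,(4/\beta)\,s.
\end{aligned}$$

By the choice of $k$, it follows that $s^2\le\lambda\,w^\top\tau w$.

On $U\times U$, the symmetric nonnegative matrix $(\tau-\eta)_+$ has row sums at most $\alpha$, so its operator norm is at most $\alpha$. Moreover, $\sum_uw_u\le s/\sqrt{2\lambda\eta}$. Therefore

$$w^\top\tau w\le\alpha s+\eta\Big(\sum_uw_u\Big)^2\le\alpha s+\frac{s^2}{2\lambda}.$$

Combining the last two bounds gives $s\le2\lambda\alpha$. Every node of $U^\circ$ outside the support of $w$ has $\rho_u^2<2\lambda\eta$. This proves (6).

**Step 4: a typical path.** Let $T_u$ be the first time at which $Y_u\le\beta/4$, or $T$ if there is none. Put

$$\theta=\frac{\beta^2}{32\log\big(8|U|/(\beta L)\big)}.$$

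Call $u\in U$ *bad* if $Y_u(0)\ge\beta/2$, $Y_u(T_u)\le\beta/4$ and $\langle Y_u\rangle_{T_u}\le\theta$. By the martingale tail bound, each node is bad with probability at most $e^{-\beta^2/(32\theta)}=\beta L/(8|U|)$. We now bound three events:

- There are at least $L/8$ bad nodes with probability at most $\beta$, by Markov's inequality.
- We have $\sup_tZ(t)>1/2$ with probability at most $2\beta$, by Doob's inequality and $Z(0)=\beta$.
- We have $\langle Z\rangle_T>1$ with probability at most $\beta$, because $\mathbb E\langle Z\rangle_T=\operatorname{Var}\varphi(C_a)\le\beta$.

By (4), with positive probability none of these events occurs and $|C_a\cap U_a|\ge L/2$. Fix such an outcome. Along it, (5) gives

$$\int_0^Tg^2\,dt\le4\langle Z\rangle_T\le4.$$

Let $D$ consist of the nodes $u\in C_a\cap U_a$ that are not bad and have $\tau(a,u)\le\beta/2$. Then $|D|\ge L/4$. Each $u\in D$ satisfies $Y_u(0)\ge\beta-\tau(a,u)\ge\beta/2$ and $Y_u(T)=0$. Since $u$ is not bad, $\langle Y_u\rangle_{T_u}>\theta$.

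For $t<T_u$ we have $Y_u^0\ge Y_u(t)>\beta/4$, so $u\in U^\circ$ at that step. Inequality (6) holds simultaneously for all subsets of $U^\circ$, so we may apply it to sets chosen in hindsight:

$$\theta|D|\ \le\ \int_0^T\sum_{u\in D:\ T_u>t}y_u^2\ dt\ \le\ 8\lambda\,(\alpha+\eta|D|).$$

Dividing by $|D|\ge L/4$ gives $\alpha/L+\eta\ge\theta/(32\lambda)$. Since $\beta=f/10$ and $\lambda=O(\log(2/f))$, the theorem follows. ∎

### A.4 Proof of Theorem 4

The upper bound follows from Proposition 3. We prove the lower bound in two steps.

**An unweighted target set.** Suppose that $|I|\le K$, $|S|\le b$, and $\sum_{u\in I}p(u;S)=\kappa K>0$. Define

$$\Psi(S')=\sum_{u\in I}\max_{v\in S'}\tau(u,v),\qquad\Psi^*=\max_{|S'|\le b}\Psi(S')>0.$$

We show that

$$\Psi^*\ge c_4\,\kappa^3K/\Lambda(\kappa,b). \tag{8}$$

Run $b$ greedy steps on the monotone submodular function $\Psi$, obtaining $S'$. The successive gains are nonincreasing and sum to at most $\Psi^*$. So adding any further node gains at most $\Psi^*/b$. Put

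$$\alpha=\frac{\Psi^*}{b},\qquad\eta=\frac{4\Psi^*}{\kappa K},\qquad L=\frac{\kappa K}{4b},\qquad U=\Big\{u\in I:\max_{v\in S'}\tau(u,v)\le\eta\Big\}.$$

The gain from adding a node $v$ is at least $\sum_{u\in U}(\tau(v,u)-\eta)_+$, so (2) holds. Also, $|I\setminus U|\le\Psi^*/\eta=\kappa K/4$. Hence $\sum_{u\in U}p(u;S)\ge3\kappa K/4$, and in particular $U$ is nonempty.

At most $b$ clusters contain a seed. Those with fewer than $L$ nodes of $U$ together contain at most $bL=\kappa K/4$ nodes of $U$. With $f$ as in Theorem 5, it follows that $|U|f\ge\kappa K/2$. Thus $f\ge\kappa/2$ and $2|U|/(fL)\le16b/\kappa^2$. Since $\alpha/L=\eta$, Theorem 5 yields

$$\frac{8\Psi^*}{\kappa K}\ \ge\ \frac{c_2\,\kappa^2/4}{\log(4/\kappa)\,\log(16b/\kappa^2)}.$$

This proves (8).

**Weights.** Let $S$ and $I$ attain $\overline{\mathrm{OPT}}$. For $t\in(0,1]$, put $I_t=\{u\in I:q_u\ge t\}$ and $\kappa_t=\frac1K\sum_{u\in I_t}p(u;S)$. Then

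$$\int_0^1\kappa_t\,dt=\varepsilon=\int_0^1\tfrac23\,\varepsilon\,t^{-1/3}\,dt.$$

So some $t\in(0,1]$ has $\kappa_t\ge\frac23\varepsilon t^{-1/3}\ge\frac23\varepsilon$. Apply (8) to $I_t$. Every node of $I_t$ has weight at least $t$, and $\Lambda$ decreases in its first argument. Therefore

$$\Phi^*\ \ge\ \frac{c_4\,t\,\kappa_t^3K}{\Lambda(\kappa_t,b)}\ \ge\ \frac{8c_4}{27}\cdot\frac{\varepsilon^3K}{\Lambda(2\varepsilon/3,b)}.$$

Finally, $\Lambda(2\varepsilon/3,b)=O(\Lambda(\varepsilon,b))$. ∎

### A.5 Proof of Theorem 6

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every entry of $\hat\tau$ is within $1/(10K)$ of $\tau$. Then $|\hat\Phi-\Phi|\le1/10$ on all seed sets. Seeding a node of weight 1 shows that $\Phi^*\ge1$. Proposition 3 and the greedy guarantee give

$$\bar F_K(S)\ge\Phi(S)\ge(1-1/e)\big(\Phi^*-\tfrac1{10}\big)-\tfrac1{10}\ge\tfrac25\Phi^*.$$

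Now apply Theorem 4 and (1). Each sample takes $O(n^2)$ operations. So does each greedy step, using linear-time selection. ∎

### A.6 Proof of Proposition 7 and Theorem 8

Let $M$ be a symmetric stochastic $N\times N$ matrix, let $1\le r\le N$ be an integer, and put $m=16\beta^{-6}$. For each *class* $i\in[N]$, create $m$ *ordinary nodes* of weight 1 and $\beta^3m$ *hubs* of weight 0. The edges are as follows:

- Distinct ordinary nodes in classes $i$ and $j$ are joined with probability $(1-\beta)M_{ij}/m$.
- A hub in class $i$ and an ordinary node in class $j$ are joined with probability $M_{ij}/(2\beta m)$.

Set $K=mr$ and $b=\beta^3K$.

**Lemma 10.** *This instance has the following properties.*

*(a) If some $J$ of size $r$ has $\mathbf 1_J^\top M\mathbf 1_J\ge(1-\beta^2/16)r$, then $\mathrm{OPT}\ge\beta K/4$.*

*(b) Distinct nodes $u,v$ satisfy $\tau(u,v)\le\beta^3/32$.*

*(c) If $r\ge2$ and every $J$ of size $r$ has $\mathbf 1_J^\top M\mathbf 1_J\le\zeta r$, then $\mathrm{OPT}\le9\zeta K/\beta$.*

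*Proof.* (a) Seed the $b$ hubs whose classes lie in $J$. Let $u$ be uniform among the $K$ ordinary nodes of these classes. Replace each edge of probability $p$ by a Poisson$(p)$ number of open parallel edges, and allow loops at ordinary nodes. This can only reduce connectivity, since $1-e^{-p}\le p$.

Explore from $u$ without continuing through hubs. We couple this exploration with a branching process. Each ordinary individual has Poisson$(1-\beta)$ ordinary children and, independently, Poisson$(\beta^2/2)$ hub children. A child of a class-$i$ individual has class $j$ with probability $M_{ij}$, and occupies a uniform node of its type in that class. The two processes agree unless two ordinary individuals occupy the same node.

The total number $X$ of ordinary individuals has $\mathbb EX=\beta^{-1}$ and $\mathbb EX^2=\beta^{-3}$. So the coupling fails with probability at most $\beta^{-3}/m\le\beta/16$. A hub child appears with probability

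$$1-\mathbb Ee^{-\beta^2X/2}\ \ge\ \frac{\beta^2}{2}\,\mathbb EX-\frac{\beta^4}{8}\,\mathbb EX^2\ =\ \frac{3\beta}{8}.$$

Since $M$ is doubly stochastic, generation $t$ has at most $(1-\beta)^t/r$ ordinary individuals of any given class in expectation. Each has at most one child in expectation. Hence the expected number of children outside $J$ with a parent inside $J$ is at most $\sum_{t\ge0}(1-\beta)^t\beta^2/16=\beta/16$.

Thus $u$ is connected to a seed with probability at least $3\beta/8-\beta/16-\beta/16=\beta/4$.

(b) Give a walk the product of its edge probabilities as its weight, again allowing loops at ordinary nodes. The total weights of single steps between the two types of node are given by

$$Q=\begin{pmatrix}1-\beta&\beta^2/2\\ 1/(2\beta)&0\end{pmatrix},$$

where index 1 is ordinary and index 2 is hub. The vector $W=(3/(2\beta),\ \beta^{-2})^\top$ satisfies $W\ge\mathbf 1+QW$, because $\beta\le1/2$. Hence

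$$\sum_{t\ge0}Q^t\mathbf 1\le W. \tag{9}$$

In particular, all walks from any one node have total weight at most $\beta^{-2}$. The last step of a walk to $v$ has probability at most $1/(2\beta m)$. A union bound over paths gives $\tau(u,v)\le1/(2\beta^3m)=\beta^3/32$.

(c) Let $\mathcal P=\{x\in[0,1]^N:\sum_ix_i\le r\}$. The maximum of $x^\top My$ over $x,y\in\mathcal P$ is attained at the indicator vectors of two sets of size $r$. A random $r$-subset of their union contains any given one or two of its elements with probability at least $1/6$. So this maximum is at most $6\zeta r$. Since $M$ maps $\mathcal P$ into itself, $x^\top M^ty\le6\zeta r$ for all $t\ge1$.

Let $|S|\le b$, and let $I$ be a set of at most $K$ ordinary nodes outside $S$. Let $x_i$ be the fraction of ordinary nodes of class $i$ that lie in $I$. Let $y_i$ and $y_i'$ be the fractions of its ordinary nodes and of its hubs that lie in $S$. All three vectors belong to $\mathcal P$. A union bound over paths, followed by (9), gives

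$$\sum_{u\in I}p(u;S)\ \le\ m\sum_{t\ge1}\Big[(Q^t)_{11}\,x^\top M^ty+(Q^t)_{12}\,x^\top M^ty'\Big]\ \le\ m\cdot\frac{3}{2\beta}\cdot6\zeta r.$$

The right side equals $9\zeta K/\beta$. ∎

**Proposition 7.** Take $N=r=1$. There are at most $2m$ nodes, and (a) gives $\mathrm{OPT}\ge\beta K/4$. By (b), $\Phi^*\le b+\beta^3K/32\le2\beta^3K$. ∎

**Theorem 8.** Apply SSEH with $\zeta=\min\{\beta^2/16,\ \beta\xi/9\}$. We may assume $r\ge2$, since the case $r=1$ is decidable in polynomial time. Parts (a) and (c) prove (i). By (1), the negative instances also have $\overline{\mathrm{OPT}}\le(\beta^3+\xi)K$.

For (ii), attach $d$ pendant nodes to each ordinary node by edges of probability 1. Give weight 1 to the pendant nodes only, and replace $K$ by $dK$. Seeding a pendant node has the same effect as seeding its neighbor, so $\overline{\mathrm{OPT}}$ is multiplied by exactly $d$. The value of the hub solution in (a) is also multiplied by $d$. The budget is unchanged and $d$ is arbitrary, which proves (ii). ∎
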